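# Clustering When Every Point May Be a Center

Claude

*Autonomous unpublished manuscript*

### (Approximation Thresholds with Outliers and Constraints)

**Abstract.** In the classical metric $k$-median problem, every input point may serve as a center. The tight FPT ratio $1+2/e$ is known only for the supplier version, which can forbid this. For the classical problem, the best possible FPT ratio was known to lie between $1+1/e\approx1.368$ and $1.546$. With bounds on the cluster sizes, it was known to lie between $1+1/e$ and $2$. We determine the first ratio to within $0.015$ and the second exactly:

- We give an FPT $1.465$-approximation for $k$-median. No FPT algorithm achieves a ratio below $1.45$ under ETH, and no polynomial-time algorithm does unless P = NP.
- We give FPT $(1+\ln2+\varepsilon)$- and $(1+5\ln\frac85+\varepsilon)$-approximations for $k$-median and $k$-means, respectively, under size, privacy, diversity and fairness constraints. Both ratios are optimal under ETH, already for a uniform upper or lower bound on the cluster sizes.

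All the algorithms extend to $m$ outliers, with $m$ as an additional parameter.

## 1 Introduction

Given points in a metric space, the $k$-median and $k$-means problems ask for $k$ centers that minimize the sum of distances, or of squared distances, from the points to their centers. Applications often add two features. Up to $m$ *outliers* may be discarded, and the clusters may have to satisfy *constraints* on their sizes or composition.

Jaiswal and Kumar [JK23], extending Agrawal et al. [AISX23], showed that outliers do not affect the ratio achievable in fixed-parameter tractable (FPT) time with parameters $k$ and $m$. Their reduction leaves two questions: what is that ratio, and do the constraints affect it?

The tight ratios $1+2/e$ and $1+8/e$ of Cohen-Addad et al. [CGKLL19] rely on instances in which no input point may be a center. When the centers are chosen from the data, or from any set containing the data, these lower bounds do not apply. Anand and Lee [AL24] showed that $k$-median is indeed easier in this setting.

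We answer both questions for this setting, up to a gap of about one percent in the unconstrained case. The ratio for $k$-median lies in $[1.45,\,1.465]$, and a bound on the cluster sizes raises it to exactly $1+\ln2\approx1.693$.

### 1.1 Preliminaries

The input is a metric $D$ on a set $F$ of $n$ possible centers, and a set of clients $X\subseteq F$. A solution consists of a partition $X_0,X_1,\dots,X_k$ of $X$ with $|X_0|\le m$, and centers $f_1,\dots,f_k\in F$, which need not be distinct. Its cost is $\sum_{i\in[k]}\sum_{x\in X_i}D^z(x,f_i)$, where $z=1$ for $k$-median and $z=2$ for $k$-means.

In a *count-constrained* problem, each client has one of $\ell$ labels. A solution is feasible if the $k\ell$ numbers of clients of each label in each cluster satisfy a given system of linear inequalities. This covers the $r$-gather, $l$-capacity, balanced, strongly private, $l$-diversity and fair problems listed in [JK23]. It excludes capacities attached to individual points of $F$, since zero capacities would bring back the supplier version.

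We use the following result.

**Outlier reduction [JK23, Theorems 1 and 2].** *An $\alpha$-approximation for the outlier-free version of such a problem gives a randomized $\alpha(1+\varepsilon)$-approximation with $m$ outliers. The reduction makes $((k+m)\ell/\varepsilon)^{O(m)}$ calls, each on an instance obtained by deleting clients, and uses polynomial time per call.*

Deleting clients preserves $X\subseteq F$, so we design our algorithms for $m=0$. We fix an optimal solution with clusters $X_i$, centers $o_i$ and cost $\mathsf{opt}$. Throughout, $\varepsilon$ is small, $1/\varepsilon$ is an integer, and $O(\cdot)$ hides absolute constants.

### 1.2 Our results

**Theorem 1 (Main Theorem).** *There is a randomized $1.465$-approximation algorithm for $k$-median with $m$ outliers and $X\subseteq F$ that runs in time $f(k,m)\cdot n^{O(1)}$.*

For the constrained problems, define
$$\phi_z(u)=(1-e^{-u})+2^z(1-u)+3^z(u-1+e^{-u}),\qquad \alpha_z=\min_{0\le u\le1}\phi_z(u).$$
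The minima are attained at $u=\ln2$ and $u=\ln\frac85$. They equal $\alpha_1=1+\ln2$ and $\alpha_2=1+5\ln\frac85\approx3.350$.

**Theorem 2 (Main Theorem: constrained version).** *For $z\in\{1,2\}$ and $\varepsilon>0$, every count-constrained problem with $m$ outliers and $X\subseteq F$ has a randomized $(\alpha_z+\varepsilon)$-approximation algorithm that runs in time $f(k,\ell,m,\varepsilon)\cdot n^{O(1)}$.*

**Theorem 3 (Lower bounds).** *Let $X=F$, $m=0$ and $\varepsilon>0$. Each of the following ratios is NP-hard to achieve, and under the Exponential Time Hypothesis (ETH) cannot be achieved in time $f(k)\cdot n^{O(1)}$:*

*(a) $\frac{29}{20}-\varepsilon$ for $k$-median, and $\frac{227}{92}-\varepsilon$ for $k$-means;*

*(b) $\alpha_z-\varepsilon$ when the cluster sizes have a common upper bound, or a common lower bound.*

The algorithms succeed with high probability after repetition. The lower bounds apply to randomized algorithms under the randomized versions of the assumptions.

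### 1.3 Comparison with earlier work

The closest work is that of Anand and Lee [AL24]. They give an FPT $1.546$-approximation for $k$-median with $X\subseteq F$. They also prove that a ratio below $1.416$ is hard in polynomial time under the Unique Games Conjecture. To our knowledge, the best NP-hardness and FPT hardness were both $1+1/e$, obtained from maximum coverage [Fei98, GK99, CGKLL19]. Theorems 1 and 3(a) improve all these bounds.

For the constrained problems with $X\subseteq F$, Goyal, Jaiswal and Kumar [GJK20] obtain the ratios $2+\varepsilon$ and $4+\varepsilon$. Theorem 2 replaces them with the optimal ratios. Approximation schemes are known in structured metrics [BGI25].

A recent preprint [Ope26] obtains $1+2/e+\varepsilon$ for unconstrained $k$-median in polynomial time. Its matching lower bound again concerns the supplier version. Table 1 in the Appendix collects the FPT bounds.

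### 1.4 Our Techniques

We begin by finding, for each optimal center $o_i$, a nearby client and a radius, as in [CGKLL19, GJK20, DLP25]. We then find *proxies*: centers whose distances to the clients behave like independent copies of the distances from the optimal centers. The argument is an entropy increment of the kind used in regularity lemmas [FK99, Tao06].

Suppose for intuition that all optimal distances are $1$. A proxy for $o_i$ serves some clients at distance $1$ and the rest of its cluster at distance $3$. A client near $o_i$, which we call a *leader*, serves all of them at distance $2$. Anand and Lee choose randomly between these two kinds of center. Combining this choice with fair contention resolution [FV06] gives Theorem 2.

Theorem 1 needs a further idea. Independent proxies lose only on clients that could belong to two different clusters, and such a client is a leader for both. So one opened client can do the work of two. We use market prices to decide which clusters share a leader and which of them gives up its proxy. Sharing creates harmful correlations. We confine them to groups of constant size, and choose the proxies of each group jointly.

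The lower bound $29/20$ comes from instances in which every client could belong to exactly two clusters. It uses the two-part gadget of Lund and Yannakakis [LY94]. The constrained lower bound uses Feige's gadget [Fei98] and a trade-off in the style of Guha and Khuller [GK99].

Section 2 gives the algorithm for Theorem 1. Section 3 analyzes it and proves Theorem 2. Section 4 proves Theorem 3.

## 2 Algorithm

Let $C\subseteq X$ be a set of $k$ centers with unconstrained cost $O(\mathsf{opt})$, found by local search [GT08]. If $\mathsf{opt}=0$, then $C$ contains all client locations and we can try all tuples from $C$. So assume $\mathsf{opt}>0$. We guess $\mathsf{opt}$ within a factor $2$. We also guess which clusters are empty and ignore them.

**Lemma 1 (Anchors).** *In randomized FPT time we can list tuples $(b_i,r_i)_{i\in[k]}$ with $b_i\in X$ and $r_i>0$ such that, with probability at least $1/2$, one of them satisfies $D(b_i,o_i)\le r_i$ for all $i$ and*
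$$\sum_i\sum_{x\in X_i}\max\{D(x,o_i),r_i\}^z\le(1+O(\varepsilon))\,\mathsf{opt}.\tag{1}$$

*Proof.* Let $n_i=|X_i|$, and let $t_i$ be the $\lceil\varepsilon n_i\rceil$-th smallest distance from $X_i$ to $o_i$. Put $u_i=\max\{t_i,(\varepsilon\,\mathsf{opt}/(kn_i))^{1/z}\}$. Fewer than $\varepsilon n_i$ of the distances are below $t_i$. Hence raising all of them to at least $u_i$ adds at most a $2\varepsilon$ fraction of the cluster's cost, plus $\varepsilon\,\mathsf{opt}/k$.

Guess $r_i\in[(1+\varepsilon)u_i,(1+\varepsilon)^2u_i]$ among $O(\varepsilon^{-1}\log(nk/\varepsilon))$ values. Then (1) holds.

If $D(o_i,C)\le(1+\varepsilon)u_i$, take $b_i$ from $C$. Otherwise, at least $\varepsilon n_i$ clients lie within $t_i$ of $o_i$ and at distance at least $\varepsilon u_i$ from $C$. A sample drawn with probability proportional to $D^z(x,C)$ is one of them with probability $\Omega(\varepsilon^{z+2}/k)$. Draw $O(k^2/\varepsilon^4)$ samples, and try all choices of the $b_i$ among the samples and $C$. The number of guesses is FPT because $(\log n)^{O(k)}\le k^{O(k)}n$. ∎

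For such a tuple, define
$$F_i=\{f\in F:D(f,b_i)\le r_i\},\qquad D_i(x,f)=\max\{D(x,f),r_i\},\qquad \sigma(x)=\min_i\big(D(x,b_i)+r_i\big).$$
For the correct tuple we have $o_i\in F_i$, and the triangle inequality gives
$$\min_iD_i(x,o_i)\le\sigma(x)\le3\min_iD_i(x,o_i).\tag{2}$$
In particular, $\sum_x\sigma^z(x)=O(\mathsf{opt})$.

The next lemma produces the proxies. Distance between distributions means total variation distance.

**Lemma 2 (Independent copies).** *Let $\mu$ be a distribution on a finite set, and let $\mathcal P_0$ partition this set into at most $N$ cells. Let $\Phi_1,\dots,\Phi_J$, where $J\le N$, be explicit families of functions from the set to $[N]$. Given $T$ and $\delta$, we can list arrays $(\varphi_j^t)_{j\in[J],t\in[T]}$ with $\varphi_j^t\in\Phi_j$, in time $f(N,T,\delta)$ times a polynomial, with the following property.*

*For every choice of targets $\varphi_j^*\in\Phi_j$, some listed array and some refinement $\mathcal P$ of $\mathcal P_0$ satisfy $\sum_{P\in\mathcal P}\mu(P)\delta_P\le\delta$. Here $\delta_P$ is the distance, for $x\sim\mu|_P$, between the law of $(\varphi_j^t(x))_{j,t}$ and the product law whose $(j,t)$ coordinate is distributed as $\varphi_j^*(x)$.*

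*Proof.* Let $\tau=\delta/(3NT)$. We maintain a partition, initially $\mathcal P_0$, and work in phases. A phase has one step for each pair $(j,t)$. In this step we guess the law of $\varphi_j^*$ on every current cell, within distance $\tau$. We choose any $\varphi_j^t\in\Phi_j$ whose law is within $\tau$ of the guess on every cell. For the correct guess, the target is such a function. We then refine the partition by the values of $\varphi_j^t$.

Run $\lceil N\ln N/\tau^2\rceil$ phases, and list the array of each phase under every sequence of guesses. The numbers of cells and guesses depend only on $N,T,\delta$.

Follow the correct guesses. The sum over $j$ of the entropy of $\varphi_j^*$ given the current cell lies in $[0,N\ln N]$ and never increases. So it drops by at most $\tau^2$ in some phase. Let $\mathcal P$ be the partition at the start of that phase.

By Pinsker's and Jensen's inequalities, at each step of this phase the law of $\varphi_j^*$ on the current cell is, on average, within $\tau$ of its law on the enclosing cell of $\mathcal P$. Thus the law of $\varphi_j^t$, given the cell of $\mathcal P$ and the earlier functions of the phase, is on average within $3\tau$ of the desired law. Adding these errors over the $JT$ steps proves the lemma. ∎

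Now let $z=1$. Fix the group size $g=(1/\varepsilon)^{O(1/\varepsilon)}$ given by Lemma 5 below. Put $\eta=\varepsilon^2/k$ and $T=\lceil8\eta^{-2}\ln(1/\eta)\rceil$. For a length $y$, let
$$[y]_x=\min\{\lceil y/(\varepsilon\sigma(x))\rceil,\ 1/\varepsilon+1\}.$$
The *level* of $x$ with respect to $f\in F_i$ is $\lambda_i(x,f)=[D_i(x,f)]_x$.

**Algorithm 1.** For each tuple listed by Lemma 1, perform the following steps. Return the cheapest solution found.

1. Let $\mu(x)$ be proportional to $\sigma(x)$. Let $\mathcal P_0$ partition $X$ by the vector $([r_i]_x)_{i\in[k]}$.
2. For each nonempty $G\subseteq[k]$ with $|G|\le g$, let $\Phi_G$ consist of the functions $x\mapsto(\lambda_i(x,f_i))_{i\in G}$ with $f_i\in F_i$. Apply Lemma 2 with $\delta=\varepsilon$, and perform Steps 3 and 4 for each array. An array specifies proxies $f_i^{G,t}$. Write $f_i^t$ when $G=\{i\}$.
3. Build a graph $\Gamma$ whose nodes are the pairs $(i,\rho)$ with $\rho\in\{r_i,(1+\varepsilon)r_i,(1+2\varepsilon)r_i,\dots,2r_i\}$. A client $x$ *leads* $(i,\rho)$ if $D(x,f_i^t)\le\rho$ for at least $\eta T/2$ values of $t$. Join two nodes with different indices if some client leads both, and store one such client with the edge. Put a loop at each node $(i,\rho)$ and store $b_i$, which leads it.
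4. Evaluate every set of at most $k$ centers chosen from the proxies and the stored clients.

The number of candidates in Step 4 depends only on $k$ and $\varepsilon$. So the running time is $f(k,\varepsilon)\cdot n^{O(g)}$.

## 3 Analysis

Fix the correct anchors. Fix also the array and the partition $\mathcal P$ that Lemma 2 gives for the targets defined by the optimal centers. We construct a random solution $S$ among those evaluated in Step 4 and bound its expected cost. The construction is needed only for the analysis.

### 3.1 Plans and prices

In $S$, each index $i$ is either *open*, meaning that a proxy for it is used, or *closed*. It may also have a leader of some radius $\rho$, and it must have one if it is closed. For a *price* $\psi\in[0,1]$, let
$$L(\psi)=\min\Big\{\frac25,\frac1{5\psi}\Big\},\qquad s(\psi)=\psi L(\psi).$$
Under the *plan* $(\rho,\psi)$, an index gets a leader of radius $\rho$ with probability $L(\psi)$. When it does, it is closed with probability $\psi$. Under the *idle plan*, it is open and has no leader.

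The cost of a plan will be governed by
$$H(q,\psi)=\big(1-(1-s(\psi))q\big)^{1/q}+\big((1-L(\psi))(1-q)\big)^{1/q},\qquad 0<q\le1.$$
We bound $H$ using the functions
$$h(\psi)=\begin{cases}0.373+0.174\,\psi,&\psi\le1/2,\\0.642-0.091/\psi,&\psi\ge1/2,\end{cases}\qquad R(q)=\min\{1,\ 1.143-0.328\,q\}.$$
The function $h$ is continuous and increasing, with $h(0)=0.373$, $h(1/2)=0.46$ and $h(1)=0.551$.

**Lemma 3.** *(a) $H(q,\psi)\le h(\psi)R(q)$ for all $q$ and $\psi$.*

*(b) Suppose that positive numbers $q_j$ sum to $1$, and that prices $\psi_j$ satisfy $\psi_j+\psi_{j'}\le1$ whenever $j\ne j'$. Then $\sum_jq_jh(\psi_j)R(q_j)\le0.4646$.*

*Proof.* (a) As $\psi$ grows, the point $(s,L)$ moves along two segments, from $(0,\frac25)$ to $(\frac15,\frac25)$ to $(\frac15,\frac15)$. On each segment, $H$ is convex and $h$ is affine in $(s,L)$. So it suffices to treat $\psi\in\{0,\frac12,1\}$. We bound both terms of $H$ by tangent lines in $q$.

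The first term has the form $(1-uq)^{1/q}=e^{-M(q)}$, where $u\le1$ and $M(q)=\sum_{j\ge0}u^{j+1}q^j/(j+1)$. The coefficient of $q^j$ in $M''$ is $u^{j+3}(j+1)(j+2)/(j+3)$. In $(M')^2$ it is at most $u^{j+4}(j+1)^2/(j+2)$, which is smaller. Hence the first term is concave and lies below its tangents.

The second term has the form $(w(1-q))^{1/q}$ with $w\in\{0.6,0.8\}$. Let $y(q)$ be one of its tangents used below, and put $\xi=y'/y$. Each of these lines is positive on $[0,1]$, and satisfies either $0\le\xi\le1/q$ or $-0.41\le\xi\le0$. The function $q\ln y(q)-\ln(w(1-q))$ therefore has second derivative
$$2\xi-q\xi^2+(1-q)^{-2}>0.$$
It has a double zero at the point of tangency, so it is nonnegative. Thus $y$ bounds the second term.

Adding the tangents and rounding their coefficients upwards gives the following bounds on $H$.

| $\psi$ | Points of tangency (first term, second term) | Resulting bound | Bound from both tangents at $1/2$ |
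|---|---|---|---|
| $0$ | $0,\ 0.38$ | $0.3687+0.0091q$ | $0.4568-0.2333q$ |
| $1/2$ | $1/3,\ 0.38$ | $0.4585+0.0032q$ | $0.5256-0.1509q$ |
| $1$ | $1/3,\ 1/3$ | $0.5509-0.0142q$ | $0.6591-0.2779q$ |

Let $q_0=143/328<0.436$ be the breakpoint of $R$. In each row, the first bound is at most $h(\psi)$ on $[0,q_0]$, and the second is at most $h(\psi)(1.143-0.328q)$ on $[q_0,1]$.

(b) If all prices are at most $1/2$, the sum is at most $0.46$. Otherwise let $\psi$ be the largest price. All other prices are at most $1-\psi$, so the sum is at most $\Psi(h(\psi),h(1-\psi))$, where
$$\Psi(A,B)=\max_{0\le q\le1}\big(A\,qR(q)+B(1-q)\big).$$
The function $\Psi$ is convex and nondecreasing.

On $[\frac12,1]$, replace the concave function $h$ by the minimum of its tangents at $\frac12,\frac23,\frac45,1$. The pair $(A,B)$ then follows a polygonal path with corners at $\psi=\frac12,\frac47,\frac8{11},\frac89,1$. These corners are bounded coordinatewise by
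$$(0.46,0.46),\quad(0.486,0.448),\quad(0.518,0.421),\quad(0.541,0.393),\quad(0.551,0.373).$$
At each of these points the maximum is attained at $q=\max\{q_0,(1.143A-B)/(0.656A)\}$. The five values are at most $0.46$, $0.4646$, $0.4641$, $0.4646$ and $0.4643$. ∎

We next assign a price $\psi_v$ to each node $v=(i,\rho_v)$ of $\Gamma$. Call $v$ *best* if it minimizes $\rho_vh(\psi_v)$ among the nodes with index $i$. From now on a loop counts as an edge with one node. Given edge weights $y_e$, the *load* of an index $i$ is
$$\sum_{v\text{ with index }i}\ \sum_{e\ni v}\frac{y_e}{L(\psi_v)}.$$

**Lemma 4.** *There are prices $\psi_v\ge0$ and weights $y_e\ge0$ such that:*

1. *$\sum_{v\in e}\psi_v\le1$ for every edge $e$;*
2. *if $y_e>0$, then equality holds and the nodes of $e$ are best;*
3. *every index has load $1$.*

*Proof.* Let $\Pi$ be the polytope of nonnegative prices satisfying the first condition. Consider pairs $(\psi,\pi)$, where $\psi\in\Pi$ and $\pi$ gives a distribution on the nodes of each index. Map such a pair to all pairs $(\psi',\pi')$ in which $\psi'$ maximizes $\sum_v\pi_vL(\psi_v)\psi'_v$ over $\Pi$, and $\pi'$ is supported on nodes that are best for $\psi$. This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point.

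At the fixed point, linear programming duality gives $y\ge0$ with $\sum_{e\ni v}y_e\ge\pi_vL(\psi_v)$. The vector $y$ is supported on edges whose prices sum to $1$, and the inequality is strict only if $\psi_v=0$. In that case the other node of each positive edge at $v$ has price $1$, so we can move the excess weight to the loops at those nodes. Now equality holds at every node, which gives the second and third conditions. ∎

### 3.2 Rounding

**Lemma 5.** *There is a random partition of $[k]$ into groups of size at most $g=(1/\varepsilon)^{O(1/\varepsilon)}$, together with a random choice of leaders and closed indices, with the following properties.*

1. *The number of leaders is at most the number of closed indices.*
2. *Given the partition, the choices in different groups are independent.*
3. *Given the partition, index $i$ follows a mixture of the plans $(\rho_v,\psi_v)$ of its best nodes and the idle plan. The weight $\zeta_i$ of the idle plan satisfies $\mathbf E\,\zeta_i=O(\varepsilon)$.*

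*Proof.* Keep the prices of Lemma 4. Consider the nonnegative vectors that are supported inside the support of $y$ and give every index load $1$. Replace $y$ by a vertex of this polytope, and view its support as a multigraph on $[k]$. By linear independence, each component has at most as many edges as indices. So each component has at most one cycle, and we can orient the edges so that every out-degree is at most $1$.

We first bound the degrees. While two non-loop edges with weights in $(0,\varepsilon)$ enter the same index, shift weight between them, preserving that index's load, until one weight is $0$ or $\varepsilon$. Discard edges of weight zero. The load of an index changes only through its single outgoing edge, and hence by at most $5\varepsilon$. All degrees are now $O(1/\varepsilon)$. Divide $y$ by $1+5\varepsilon$, so that every load lies in $[1-10\varepsilon,1]$.

We next cut the components. Delete a uniformly random edge from every cycle longer than $1/\varepsilon$. Root each component at its remaining cycle, if there is one, and at any index otherwise. Delete the non-cycle edges whose depth is congruent to a random residue modulo $1/\varepsilon$. The resulting components are the groups, and they have size $(1/\varepsilon)^{O(1/\varepsilon)}$. Let $1-\zeta_i$ be the remaining load of $i$. Each edge is deleted with probability at most $2\varepsilon$, so $\mathbf E\,\zeta_i=O(\varepsilon)$.

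The total weight at any index is at most $2/5$. Regard loops as pendant edges. Then $y$ satisfies the degree and odd-set inequalities of the matching polytope [Edm65]. In each group, independently, draw a matching with marginals $y$. For every edge $e$ drawn, make its stored client the leader of its nodes. Close the index of exactly one node of $e$, choosing $v$ with probability $\psi_v$. Index $i$ then follows the plan of its node $v$ with weight $\sum_{e\ni v}y_e/L(\psi_v)$. ∎

Let $S$ consist of the leaders and of the proxy $f_i^{G,1}$ for every open index $i$, where $G$ is the group of $i$. Then $|S|\le k$. Every anchor $b_i$ is within $3r_i$ of $S$, so we always have
$$D(x,S)\le3\sigma(x).\tag{3}$$

### 3.3 The cost of the solution

**Lemma 6.** $\mathbf E\sum_xD(x,S)\le(1.4646+O(\varepsilon))\,\mathsf{opt}$.

*Proof.* The *item* of a client $x$ is the pair $(i,\nu(x))$, where $i$ minimizes $\lambda_i(x,o_i)$ and $\nu(x)$ is the minimum. By (1) and (2), we have $\nu(x)\le1/\varepsilon$ and $\sum_x\varepsilon\nu(x)\sigma(x)\le(1+O(\varepsilon))\,\mathsf{opt}$. Since $\sum_x\sigma(x)=O(\mathsf{opt})$, it suffices to show that for each cell $P\in\mathcal P$ and $x\sim\mu|_P$,
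$$\mathbf E\,\frac{D(x,S)}{\sigma(x)}\le1.4646\,\mathbf E[\varepsilon\nu(x)]+O(\varepsilon+\delta_P).\tag{4}$$
By (3), we may disregard events of probability $O(\varepsilon+\delta_P)$.

*Passing to independent copies.* Draw independent clients $x^{G,t}\sim\mu|_P$. By Lemma 2, we can couple them with $x$, independently of $S$, so that with probability $1-\delta_P$,
$$\lambda_i(x,f_i^{G,t})=\lambda_i(x^{G,t},o_i)\quad\text{for all }G,\ t\text{ and }i\in G.$$
Call an item *frequent* if its probability in $P$ is at least $\eta$. There are at most $k/\varepsilon$ items, so the infrequent ones have total probability at most $\varepsilon$. Except with probability $2\varepsilon+\delta_P$, the following hold for every frequent item $(i,\nu)$:

- **(E1)** $\lambda_i(x,f_i^t)=\nu$ for at least $\eta T/2$ values of $t$.
- **(E2)** If $i$ has a leader of radius $\rho$, then for one of these $t$ the leader is within $\rho$ of $f_i^t$.

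Indeed, for the independent copies the two failure probabilities for one item are at most $e^{-\eta T/8}$ and $(1-\eta)^{\eta T/2}$. Both are at most $\eta$.

Condition on the partition into groups. Let $p_\iota$ be the probability of the item $\iota$ in $P$, conditioned on the item being frequent. Let $q_G$ be the sum of $p_\iota$ over the frequent items with index in $G$, and ignore groups with $q_G=0$.

Say that a frequent item with index in $G$ is *hit* if it is the item of $x^{G,1}$. At most one item of each group is hit, independently across groups. We may assume that $\iota$ is hit with probability exactly $p_\iota$, since this changes the joint law by at most $\varepsilon$.

For a frequent item $\iota=(i,\nu)$, put $a_\iota=\varepsilon\nu\sigma(x)$. By (E1), (E2) and the fact that $F_i$ has diameter at most $2r_i$,
$$D(x,S)\le\begin{cases}a_\iota&\text{if }i\text{ is open and }\iota\text{ is hit},\\a_\iota+\rho&\text{if }i\text{ has a leader of radius }\rho,\\a_\iota+2r_i&\text{if }i\text{ is open}.\end{cases}\tag{5}$$
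Let $Y_G$ be the least applicable bound over the items of $G$.

Given the hits and $S$, the quantity $Y_G/\sigma(x)$ depends on $x$ only through the ratios $r_i/\sigma(x)$ for indices of frequent items. By the choice of $\mathcal P_0$, these ratios vary by at most $\varepsilon$ on $P$. At a loss of $2\varepsilon$, we may therefore evaluate all $Y_G$ at one fixed client $x\in P$ satisfying (E1). If no such client exists, then $\delta_P\ge1/2$ and (4) is trivial. With $x$ fixed, the variables $Y_G$ are independent.

*One item per group.* Let $Z_\iota$ be the least applicable bound in (5) for the single item $\iota$ of $G$, when $\iota$ is hit with probability $q_G$ instead of $p_\iota$. We claim that for every $\theta$,
$$\Pr[Y_G>\theta]\le\sum_{\iota\text{ of }G}\frac{p_\iota}{q_G}\Pr[Z_\iota>\theta].\tag{6}$$
To see this, fix the leaders and the closed indices. If the second or third bound in (5) applies to some item and is at most $\theta$, the left side is zero. Otherwise both sides equal $1-\sum p_\iota$, where the sum is over the items with an open index and $a_\iota\le\theta$.

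*The price of an item.* By (E1), $a_\iota\ge r_i$. If $a_\iota\le2r_i$, then $x$ leads a node with index $i$ and radius at most $(1+\varepsilon)a_\iota$. Let $\psi_\iota$ be the price of this node. If $a_\iota>2r_i$, put $\psi_\iota=0$. In both cases every best node $v$ with index $i$ satisfies
$$\rho_vh(\psi_v)\le(1+\varepsilon)\,a_\iota h(\psi_\iota).\tag{7}$$
In the second case this follows from $r_ih(1)\le2r_ih(0)$. Moreover, items with different indices satisfy $\psi_\iota+\psi_{\iota'}\le1$, because two nodes with different indices that are led by $x$ are adjacent in $\Gamma$.

Write $q=q_G$. Under a plan $(\rho,\psi)$, the probability $\Pr[Z_\iota>\theta]$ is

- at most $1-(1-s(\psi))q$ for $\theta\ge a_\iota$;
- at most $(1-L(\psi))(1-q)$ for $\theta\ge a_\iota+\rho$;
- zero for $\theta\ge a_\iota+2\rho$.

Hence $\int_0^\infty\Pr[Z_\iota>\theta]^{1/q}\,d\theta\le a_\iota+\rho H(q,\psi)$. Under the idle plan the integral is at most $3a_\iota$. The map $y\mapsto y^{1/q}$ is convex, so Lemma 3(a) and (7) give, for the mixture that $i$ follows,
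$$\int_0^\infty\Pr[Z_\iota>\theta]^{1/q_G}\,d\theta\le a_\iota(1+\gamma_\iota),\qquad\gamma_\iota=(1+\varepsilon)h(\psi_\iota)R(q_G)+2\zeta_i.$$

*Combining the groups.* Choose one item $\iota_G$ from each group independently, with probabilities $p_\iota/q_G$. By (6), Hölder's inequality and the AM–GM inequality,
$$\begin{aligned}\mathbf E\min_GY_G&\le\mathbf E\int_0^\infty\prod_G\Pr[Z_{\iota_G}>\theta]\,d\theta\ \le\ \mathbf E\prod_G\big(a_{\iota_G}(1+\gamma_{\iota_G})\big)^{q_G}\\&\le\mathbf E\Big[\Big(\sum_Gq_Ga_{\iota_G}\Big)\Big(1+\sum_Gq_G\gamma_{\iota_G}\Big)\Big].\end{aligned}$$
Apply Lemma 3(b), and use $a_\iota\le\sigma(x)$. The last expression is at most
$$1.4646\sum_\iota p_\iota a_\iota+\sigma(x)\Big(\varepsilon+2\sum_{\iota=(i,\nu)}p_\iota\zeta_i\Big).$$
Finally, $\sum_\iota p_\iota a_\iota/\sigma(x)$ is within $\varepsilon$ of the mean of $\varepsilon\nu$ on $P$. Averaging over the partition into groups proves (4). ∎

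Take $\varepsilon$ to be a sufficiently small absolute constant. Then $g$ is a constant, and Theorem 1 follows from Lemma 6 and the outlier reduction.

### Extension to the constrained version

We now prove Theorem 2. Here a leader cannot take on extra clients, so sharing is not used. We must, however, preserve every label count exactly.

**The algorithm.** Start from the anchors of Lemma 1. Each distance $D(o_i,b_j)$ lies within $r_i$ of $D(b_i,b_j)$, so we can guess it to within $\varepsilon r_i/2$ among $O(1/\varepsilon)$ values. Remove from $F_i$ the centers that are inconsistent with these guesses. Now $o_i\in F_i$, and
$$|D(f,b_j)-D(o_i,b_j)|\le\varepsilon r_i\quad\text{for all }f\in F_i\text{ and all }j.\tag{8}$$

Call a client $x$ *sensitive* if $\varepsilon r_i<\sigma(x)<r_i/\varepsilon$ for some $i$. Divide the sensitive clients into rings according to their label, the anchor $b$ that attains $\sigma(x)$, and the scale $\Delta=2^{\lceil\log_2\sigma(x)\rceil}$. There are $O(\ell k^2\log(1/\varepsilon))$ rings. For $x$ in a ring, define
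$$\lambda(x,f)=\Big\lfloor\frac{D(x,f)-D(b,f)}{\varepsilon\Delta}\Big\rfloor,$$
which takes $O(1/\varepsilon)$ values.

Let $\mathcal P_0$ refine the rings by the vector $(\lambda(x,b_i))_i$, and let $\mu(x)$ be proportional to $\Delta^z$. Apply Lemma 2 to the families $\{\lambda(\cdot,f):f\in F_i\}$, with $T=1$ and $\delta=\varepsilon^z$. Each array gives proxies $f_1,\dots,f_k$. (If no client is sensitive, any $f_i\in F_i$ will do.)

Try all $2^k$ ways of choosing $f_i$ or $b_i$ as the center of cluster $i$, and compute an optimal feasible assignment for each. As in [BFS21], this is a mixed integer program whose only integer variables are the $k\ell$ counts, so it can be solved in FPT time [Len83]. For integral counts, the remaining transportation problem has an integral optimum.

**The analysis.** Let $u$ minimize $\phi_z$. Make each index *active* independently with probability $u$. Use $f_i$ for an active index and $b_i$ for an inactive one.

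We replace each client $x\in X_i$ by one unit of fractional *substitutes* with the same label, using every client exactly once in total. This preserves all counts. Write $d_x=D_i(x,o_i)$.

An insensitive client is its own substitute. It satisfies $D(x,b_i)\le2d_x$ and $D(x,f_i)\le d_x+3\varepsilon r_i+2\varepsilon\sigma(x)$. The second bound follows from (8) if $\sigma(x)\le\varepsilon r_i$, and from $D(f_i,o_i)\le2r_i$ if $\sigma(x)\ge r_i/\varepsilon$.

A sensitive client takes its substitutes from its own cell $P$. Every $x'\in P$ satisfies
$$D(x',b_i)\le2d_x+\varepsilon\Delta,\qquad D(x',f_i)\le3d_x+\varepsilon\Delta.$$
If in addition $\lambda(x',f_i)=\lambda(x,o_i)$, then (8) gives
$$D(x',f_i)\le d_x+\varepsilon(\Delta+r_i).\tag{9}$$
Without this condition, (9) still holds with an extra term $2\Delta$.

Give $x\in X_i$ the item $(i,\lambda(x,o_i))$, and let $p_\iota$ be the fraction of $P$ with item $\iota$. First suppose that $\delta_P=0$. A uniform $x'\in P$ can then be coupled with independent uniform clients $x^1,\dots,x^k\in P$ so that $\lambda(x',f_i)=\lambda(x^i,o_i)$. An item $(i,\nu)$ *requests* $x'$ if $i$ is active and $(i,\nu)$ is the item of $x^i$.

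Consider a set of items of total mass $q$, of which $q_i$ has index $i$. Some item of the set makes a request with probability
$$1-\prod_i(1-uq_i)\ge1-e^{-uq}\ge(1-e^{-u})\,q.$$
By the fractional form of Hall's theorem, we can award $x'$ to at most one requesting item so that each item $\iota$ wins with probability exactly $(1-e^{-u})p_\iota$.

For any fixed active set, $\iota$ wins at most a $p_\iota$ fraction of $P$. Divide the mass that it wins evenly among its clients as substitutes. Meet all remaining demand in $P$ with the unawarded mass.

Up to the additive errors, the substitutes of $x$ then lie as follows, in expectation:

- mass $1-e^{-u}$ within $d_x$ of the center;
- mass $1-u$ within $2d_x$;
- the rest within $3d_x$.

These terms cost $\phi_z(u)d_x^z=\alpha_zd_x^z$. An insensitive client costs no more.

If $\delta_P>0$, the coupling fails on a $\delta_P$ fraction of $P$. We use the same construction and pay the extra $2\Delta$ in (9) on that fraction. By (1), (2) and $\delta=\varepsilon^z$, the $z$-th powers of all additive errors sum to $O(\varepsilon^z)\,\mathsf{opt}$. Minkowski's inequality and (1) bound the expected cost by $(\alpha_z+O(\varepsilon))\,\mathsf{opt}$. Together with the outlier reduction, this proves Theorem 2. ∎

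## 4 Lower Bounds

A Label Cover instance consists of a bipartite graph $(V,W,E)$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labelling satisfies $e=(v,w)$ if $\pi_e$ maps the label of $v$ to the label of $w$.

For every constant $\delta>0$, it is NP-hard to distinguish satisfiable instances from those in which no labelling satisfies more than a $\delta$ fraction of the edges [ALMSS98, Raz98]. Under ETH, this cannot be done in time $f(|E|)\cdot|\Sigma|^{O(1)}$ either. For the latter statement, Guruswami et al. [GLRSW24] establish a constant gap for binary constraint satisfaction parameterized by the number of variables. One then passes to the constraint–variable game and applies Rao's parallel repetition theorem [Rao11], whose rate does not depend on the alphabet.

Both reductions have the following form. There are $k$ *slots*, each containing some *facility points*. There is also a distribution on polynomially many *tests*. A test involves a few slots and is adjacent to some facility points in them.

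Create copies of each test in proportion to its probability, up to a factor $1\pm\delta$. Use enough copies that the facility points form at most a $\delta$ fraction of all points. Let $X=F$ be the set of all points. The distance between two distinct points is

- $1$ for a test and an adjacent facility point;
- $2$ for two facility points, or two tests that share a slot;
- $3$ otherwise.

This is a metric, because the ends of any path with two unit steps are at distance at most $2$. The facility points and the centers themselves affect the average cost by only $O(\delta)$. We may therefore compute the expected cost of a random test that is not a center.

*Proof of Theorem 3(a).* Fix a large constant $K$. A slot consists of a type $j\in[K]$ and one edge $e_{j'}\in E$ for each $j'\ne j$. Thus $k=K|E|^{K-1}$. The *role* of the slot towards $j'$ is the endpoint of $e_{j'}$ in $V$ if $j<j'$, and its endpoint in $W$ otherwise. The facility points of a slot are all assignments of labels to its $K-1$ roles.

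A test makes the following uniform choices:

- types $j<j'$ and an edge $e=(v,w)$;
- a slot $i$ of type $j$ whose role towards $j'$ is $v$;
- a slot $i'$ of type $j'$ whose role towards $j$ is $w$;
- a function $\chi:\Sigma\to\{0,1\}$ from a $4$-wise independent family of polynomial size.

The test is adjacent to a point of $i$ that gives this role the label $c$ if $\chi(\pi_e(c))=0$. It is adjacent to a point of $i'$ that gives this role the label $c'$ if $\chi(c')=1$.

A satisfying labelling selects one point in every slot and serves every test at distance $1$.

Suppose now that no labelling satisfies more than a $\delta$ fraction of the edges, and fix $k$ centers. Let $N_i$ be the number of centers that are facility points of slot $i$. Let $\Lambda_i=1$ if some center is a test involving $i$, and $\Lambda_i=0$ otherwise. A test involves two slots, so the average of $N_i+\Lambda_i/2$ over the slots is at most $1$. Define
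$$A_i=\begin{cases}2^{-N_i},&N_i\le2,\\0,&N_i>2,\end{cases}\qquad B_i=(1-\Lambda_i)A_i.$$
Checking $N_i=0,1,2$ and $N_i\ge3$ shows that $2A_i+B_i\ge\frac52-N_i-\frac{\Lambda_i}2$. Hence the averages over the slots satisfy
$$2\bar A+\bar B\ge\tfrac32.\tag{10}$$

The probability that $N_i,N_{i'}\le2$ and some pair of their centers satisfies $e$ is at most $4\delta$. Otherwise, for some pair of types, we could label each vertex using a random center of a random slot with that role. This labelling would satisfy more than a $\delta$ fraction of the edges in expectation.

Outside this event, $4$-wise independence shows that the test has no adjacent center with probability at least $A_iA_{i'}$. Its distance to the centers is then at least $2$, and it is $3$ if $\Lambda_i=\Lambda_{i'}=0$. So the expected cost is at least
$$1+(2^z-1)\,\mathbf E[A_iA_{i'}]+(3^z-2^z)\,\mathbf E[B_iB_{i'}]-O(\delta).$$

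It remains to show that the two slots are nearly independent. Let $\bar A_j$ be the mean of $A$ on slots of type $j$. Let $A_{j,j'}$ be its conditional mean given the role towards $j'$, minus $\bar A_j$. The roles of a uniform slot are independent, so these functions are orthogonal and $\sum_{j'}\|A_{j,j'}\|_2^2\le1$. Given their types, each of $i$ and $i'$ is uniform, and they are independent given $e$. Therefore
$$\mathbf E[A_iA_{i'}\mid j,j']\ge\bar A_j\bar A_{j'}-\tfrac12\big(\|A_{j,j'}\|_2^2+\|A_{j',j}\|_2^2\big).$$
Averaging over the types gives $\mathbf E[A_iA_{i'}]\ge\bar A^2-O(1/K)$. The same holds for $B$.

By (10) and the Cauchy–Schwarz inequality,
$$\bar A^2+\bar B^2\ge\frac9{20},\qquad 3\bar A^2+5\bar B^2\ge\frac{135}{92}.$$
Choosing $K$ large and $\delta$ small completes the proof. ∎

*Proof of Theorem 3(b).* Fix a large power of two $d$, then $t\gg d$, and then a sufficiently small $\delta$. Create one slot for each edge, representing its endpoint in $V$. The facility points of a slot are the labels in $\Sigma$.

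A test chooses $w\in W$ with probability proportional to its degree, and $d$ independent uniform edges $e_j=(v_j,w)$. For each $j$ it chooses a uniform slot $i_j$ representing $v_j$. It also chooses $\chi:\Sigma\to[d]$ from a $t$-wise independent family. The test is adjacent to the point $c$ of slot $i_j$ if $\chi(\pi_{e_j}(c))=j$. Each $i_j$ is uniform among all slots.

Given a satisfying labelling, select the corresponding point in each slot. Assign a test to the slot $i_j$, where $j$ is the value of $\chi$ on the label of $w$. Every test is served at distance $1$, and every slot receives probability $1/k$. Distribute the facility points evenly. All cluster sizes are then $(1\pm O(\delta))|X|/k$. We impose either this upper bound or this lower bound.

Suppose now that no labelling satisfies more than a $\delta$ fraction of the edges. Consider a feasible solution in which $uk$ centers, counted with multiplicity, are facility points. Let $N_i$ of them lie in slot $i$, and put $M=\sum_jN_{i_j}$. Then $\mathbf E M=ud$.

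The probability that $M\le t$ and centers at two different positions $j$ project to the same label is at most $d^2t^2\delta$. Otherwise we could label each $v$ by a random center of a random slot representing it, and each $w$ by projecting an independent such label along a random edge. This would satisfy more than a $\delta$ fraction of the edges in expectation.

If $M\le t$ and there is no such collision, the test has no adjacent center with probability at least $(1-1/d)^M$. By Jensen's inequality, the fraction of tests with no adjacent center is at least
$$(1-1/d)^{ud}-(1-1/d)^t-d^2t^2\delta.$$
This can be made arbitrarily close to $e^{-u}$, uniformly in $u$.

Under either size bound, the other $(1-u)k$ centers serve at most a $1-u+O(\delta)$ fraction of the tests, each at distance at least $2$. Up to an arbitrarily small error, the average cost is therefore at least
$$3^z-(3^z-1)(1-e^{-u})-(3^z-2^z)(1-u)=\phi_z(u)\ge\alpha_z.\qquad∎$$

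## 5 Conclusion and Open Problems

When every client may be a center, a parameterized number of outliers leaves the FPT approximability of $k$-median unchanged, but size constraints make it strictly worse. The constrained thresholds are exactly $1+\ln2$ for $k$-median and $1+5\ln\frac85$ for $k$-means.

We have not determined the unconstrained threshold exactly. Our analysis shares a leader between at most two clusters, even when the client could lead more. We conjecture that larger sharing gives $\frac{29}{20}+\varepsilon$. Lemma 4 extends to hypergraphs, but Lemma 5 uses the fact that each component of the support has at most one cycle, and we do not know a substitute for it.

For unconstrained $k$-means, our results place the threshold between $2.467$ and $3.351$, and a sharper algorithm seems likely. Finally, Lemma 2 makes the dependence on $k$ a tower of exponentials. It would be useful to obtain the same ratios with a single exponential.

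## References

[AISX23] A. Agrawal, T. Inamdar, S. Saurabh, J. Xue. Clustering what matters: Optimal approximation for clustering with outliers. JAIR, 2023.

[AL24] A. Anand, E. Lee. Separating $k$-median from the supplier version. IPCO, 2024.

[ALMSS98] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. J. ACM, 1998.

[BFS21] S. Bandyapadhyay, F. Fomin, K. Simonov. On coresets for fair clustering in metric and Euclidean spaces and their applications. ICALP, 2021.

[BGI25] S. Bhore, A. Gadekar, T. Inamdar. Clustering under constraints: Efficient parameterized approximation schemes. arXiv:2504.06980.

[CGKLL19] V. Cohen-Addad, A. Gupta, A. Kumar, E. Lee, J. Li. Tight FPT approximations for $k$-median and $k$-means. ICALP, 2019.

[DLP25] H. Dai, S. Li, S. Peng. On tight FPT time approximation algorithms for $k$-clustering problems. arXiv:2512.04614.

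[Edm65] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. J. Res. Nat. Bur. Standards, 1965.

[Fei98] U. Feige. A threshold of $\ln n$ for approximating set cover. J. ACM, 1998.

[FK99] A. Frieze, R. Kannan. Quick approximation to matrices and applications. Combinatorica, 1999.

[FV06] U. Feige, J. Vondrák. Approximation algorithms for allocation problems: Improving the factor of $1-1/e$. FOCS, 2006.

[GJK20] D. Goyal, R. Jaiswal, A. Kumar. FPT approximation for constrained metric $k$-median/means. IPEC, 2020.

[GK99] S. Guha, S. Khuller. Greedy strikes back: Improved facility location algorithms. J. Algorithms, 1999.

[GLRSW24] V. Guruswami, B. Lin, X. Ren, Y. Sun, K. Wu. Parameterized inapproximability hypothesis under Exponential Time Hypothesis. STOC, 2024.

[GT08] A. Gupta, K. Tangwongsan. Simpler analyses of local search algorithms for facility location. arXiv:0809.2554.

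[JK23] R. Jaiswal, A. Kumar. Clustering what matters in constrained settings. ISAAC, 2023. arXiv:2305.00175.

[Len83] H. W. Lenstra. Integer programming with a fixed number of variables. Math. Oper. Res., 1983.

[LY94] C. Lund, M. Yannakakis. On the hardness of approximating minimization problems. J. ACM, 1994.

[Ope26] OpenAI. The approximation threshold for metric $k$-median. Preprint, github.com/openai/math, 2026.

[Rao11] A. Rao. Parallel repetition in projection games and a concentration bound. SIAM J. Comput., 2011.

[Raz98] R. Raz. A parallel repetition theorem. SIAM J. Comput., 1998.

[Tao06] T. Tao. Szemerédi's regularity lemma revisited. Contrib. Discrete Math., 2006.

## Appendix: Tables

| Problem ($X\subseteq F$) | Earlier lower bound | Earlier upper bound | Our lower bound | Our upper bound |
|---|---|---|---|---|
| $k$-median | $1+1/e$ | $1.546$ [AL24] | $1.45$ | $1.465$ |
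| $r$-gather, $l$-capacity or balanced $k$-median | $1+1/e$ | $2$ [GJK20] | $1+\ln2$ | $1+\ln2$ |
| $r$-gather, $l$-capacity or balanced $k$-means | $1+3/e$ | $4$ [GJK20] | $1+5\ln\frac85$ | $1+5\ln\frac85$ |

**Table 1.** FPT approximation ratios, with additive $\varepsilon$ terms omitted. Every upper bound also holds with $m$ outliers, with $m$ as a parameter. Our upper bounds in the last two rows also hold for the strongly private, $l$-diversity and fair problems, with the number of labels as a further parameter.
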